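# A Short Proof of the Estimation Error Bound for Classification from Positive, Unlabeled and Biased Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled negative examples cover only part of the negative class, a binary classifier can still be trained from positive, unlabeled and biased negative (PUbN) data. Hsieh, Niu and Sugiyama (2019) proposed a weighted empirical risk minimizer for this problem and bounded its estimation error. Their proof relies on McDiarmid's inequality, on symmetrization with a second sample, and on the Rademacher contraction lemma. This paper gives a short proof that invokes none of the three. It consists of a pointwise identity for the bias, a four-line inequality for a single example, and one induction over the sample. The assumptions are unchanged and the conclusion is stronger: the complexity terms are halved and the bias term is at least halved.

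## 1. Introduction

A binary classifier is ordinarily fitted to representative samples of both the positive (P) and the negative (N) class. Positive-unlabeled (PU) learning replaces the N sample by unlabeled (U) data (Elkan & Noto, 2008; du Plessis et al., 2015). PUbN learning lies between the two: besides P and U data, the learner receives biased N (bN) data, which may miss whole regions of the N class.

Hsieh et al. (2019) formulated this problem and solved it by example weighting. Their main result, Theorem 2 of that paper, bounds the estimation error of the weighted empirical risk minimizer. As in the analysis of PU learning by Niu et al. (2016), the proof passes through a uniform deviation bound. For this it calls on the proof of Theorem 3.1 of Mohri et al. (2012), which combines McDiarmid's inequality with symmetrization, and then on the contraction lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). A separate lemma handles the error in the weights. Later work has unified the rewriting of risks under weak supervision (Chiang & Sugiyama, 2023) and added propensity weights to the PUbN estimator (Wang et al., 2026), but we know of no other proof of the bound.

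In this paper, we prove the bound from first principles. There are three contributions.

1. We express the estimator through one weight function, after which its exact bias is a one-line computation.
2. We replace symmetrization, contraction and bounded differences by a single induction, which needs no second sample.
3. We obtain the original theorem with smaller constants, as well as its analogue for PU learning.

**Relation with Rademacher Analysis.** The deviation bound that we need, Lemma 2, is a known statement (see Bartlett & Mendelson, 2002; Mohri et al., 2012), and only the route to it is offered here. Recent expositions still go through McDiarmid's inequality and symmetrization (Bandeira et al., 2026, Theorem 9.5). We borrow three classical devices. Dropping an absolute value inside a supremum over pairs comes from proofs of the contraction lemma (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). Iterating a conditional exponential moment is the method of Hoeffding (1963), Azuma (1967) and McDiarmid (1989). Subtracting the loss of the best classifier is also standard (e.g., Bartlett et al., 2005).

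**Relation with Online Learning.** Our induction tracks a potential in which past examples contribute their losses and future examples contribute random signs. Potentials of this form are the Rademacher relaxations of Rakhlin et al. (2012), who used them to design online algorithms. Their work is the closest precedent for our argument. Here the potential serves to bound the tail of a batch empirical process.

## 2. Problem Setting

This section fixes the notation, which mostly follows Hsieh et al. (2019).

### 2.1. Standard Binary Classification

Let $(x,y)\in\mathbb R^d\times\{+1,-1\}$ have density $p(x,y)$. Write $\pi=p(y=+1)$, $p_{\rm P}(x)=p(x\mid y=+1)$ and $p_{\rm U}(x)=p(x)$. For a loss $\ell:\mathbb R\to\mathbb R_+$, the risk of $g:\mathbb R^d\to\mathbb R$ is
$$R(g)=\mathbb E[\ell(yg(x))].$$
We abbreviate the functions $x\mapsto\ell(\pm g(x))$ to $\ell(\pm g)$.

### 2.2. PUbN Classification

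A latent variable $s\in\{+1,-1\}$ indicates whether an example can be labeled, and $y=+1$ implies $s=+1$. Put
$$\rho=p(y=-1,s=+1),\qquad p_{\rm bN}(x)=p(x\mid y=-1,s=+1),\qquad \sigma(x)=p(s=+1\mid x).$$
Computing $p(x,s=+1)$ in two ways gives
$$\pi p_{\rm P}+\rho p_{\rm bN}=\sigma p_{\rm U}.\tag{1}$$

For each $j\in\{\mathrm U,\mathrm P,\mathrm{bN}\}$ we observe $n_j$ independent draws from $p_j$. Independence between the three samples will not be needed. We write $\mathbb E_j$ for expectation under $p_j$ and $\hat{\mathbb E}_j$ for the average over sample $j$.

## 3. Method

We first rewrite the risk estimator and find its bias, then state the estimation error bound and specialize it to PU learning. Complete proofs are in Appendix A.

### 3.1. Risk Estimator

Fix a threshold $\eta\in(0,1]$ and an estimate $\hat\sigma:\mathbb R^d\to[0,1]$ of $\sigma$. The PUbN risk estimator of Hsieh et al. (2019) is
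$$
\begin{aligned}
\hat R(g)={}&\pi\hat{\mathbb E}_{\rm P}[\ell(g)]+\rho\hat{\mathbb E}_{\rm bN}[\ell(-g)]+\hat{\mathbb E}_{\rm U}\big[\mathbf 1_{\hat\sigma\le\eta}(1-\hat\sigma)\ell(-g)\big]\\
&+\big(\pi\hat{\mathbb E}_{\rm P}+\rho\hat{\mathbb E}_{\rm bN}\big)\Big[\mathbf 1_{\hat\sigma>\eta}\frac{1-\hat\sigma}{\hat\sigma}\,\ell(-g)\Big].
\end{aligned}
$$
Let $w=1/\hat\sigma$ where $\hat\sigma>\eta$, and $w=1$ elsewhere. Then $1\le w\le1/\eta$ and $0\le w\hat\sigma\le1$. The two weights involving indicators are $1-w\hat\sigma$ and $w-1$. Hence $\hat R(g)=\sum_j\hat{\mathbb E}_j[F^j_g]$, where
$$F^{\rm U}_g=(1-w\hat\sigma)\ell(-g),\qquad F^{\rm P}_g=\pi\ell(g)+\pi(w-1)\ell(-g),\qquad F^{\rm bN}_g=\rho w\,\ell(-g).\tag{2}$$
Let $\bar R(g)=\sum_j\mathbb E_j[F^j_g]$ be the mean of the estimator.

**Theorem 1.** *For every $g$ such that $\ell(g)$ and $\ell(-g)$ are bounded,*
$$\bar R(g)=R(g)+\mathbb E_{\rm U}\big[w(\sigma-\hat\sigma)\ell(-g)\big].$$

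In particular, the estimator is unbiased when $\hat\sigma=\sigma$.

### 3.2. Estimation Error Bound

Let $\mathcal G$ be a class of functions with $\sup_{g\in\mathcal G}\|g\|_\infty\le C_g$. On $[-C_g,C_g]$, suppose that $\ell$ is $L_\ell$-Lipschitz and at most $C_\ell$, where $C_\ell>0$. Define the Rademacher complexity
$$\mathfrak R_{n,q}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\xi_ig(x_i),$$
where the points $x_i\sim q$ and the uniform signs $\xi_i$ are all independent. As is tacit in the original paper, the functions and suprema that occur are taken to be measurable. Finally, set
$$a_{\rm U}=1,\qquad a_{\rm P}=\pi/\eta,\qquad a_{\rm bN}=\rho/\eta.$$

**Theorem 2.** *Let $g^*$ minimize $R$ and let $\hat g$ minimize $\hat R$ over $\mathcal G$, with $\hat\sigma$ and $\eta\in(0,1]$ fixed independently of the samples. Put $\zeta=p(\hat\sigma(x)\le\eta)$ and $\epsilon=\mathbb E_{\rm U}[|\hat\sigma-\sigma|^2]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
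$$R(\hat g)-R(g^*)\le\sum_j a_j\left(2L_\ell\,\mathfrak R_{n_j,p_j}(\mathcal G)+C_\ell\sqrt{\frac{2\ln(3/\delta)}{n_j}}\right)+C_\ell\sqrt{\Big(\zeta+\frac{1-\zeta}{\eta^2}\Big)\epsilon}.\tag{3}$$

Under the same assumptions, Theorem 2 of Hsieh et al. (2019) has the right-hand side
$$\sum_j a_j\left(4L_\ell\,\mathfrak R_{n_j,p_j}(\mathcal G)+2C_\ell\sqrt{\frac{\ln(6/\delta)}{2n_j}}\right)+2C_\ell\sqrt{\zeta\epsilon}+\frac{2C_\ell}{\eta}\sqrt{(1-\zeta)\epsilon}.$$
This dominates (3) term by term, because $\mathfrak R_{n,q}(\mathcal G)\ge0$, $2\sqrt{u/2}=\sqrt{2u}$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$. For $\delta\ge1$ their statement is vacuous. Theorem 2 therefore implies the original theorem in full.

### 3.3. The Case of PU Learning

Without bN data, take $s=y$ and $\rho=0$, and omit the index $j=\mathrm{bN}$. Then $\hat R$ is the estimator that Hsieh et al. (2019) call PUbN\N. The same proof gives (3), with $\ln(2/\delta)$ in place of $\ln(3/\delta)$ since only two samples remain.

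## 4. Why Does One Induction Suffice?

With its citations written out, the original argument goes over each sample three times. A martingale concentrates the supremum around its mean. A second sample and random swaps then introduce signs. Another induction removes the loss, one coordinate at a time. Working with one-sided deviations would improve the constants of that argument, but would keep all three stages.

The stages are linked by two intermediate quantities, the mean of the supremum and the Rademacher complexity of the loss class. Neither appears in the theorem, and we bound neither separately. Lemma 1 trades one centered loss directly for $2L\xi g(x)$. It splits the supremum into two halves, one containing the population mean and one containing the observed loss, and evaluates both at the *same* random point. This is why no second sample is required.

The result of the trade is an inequality between conditional means, and the exponential moment method needs no more than that. Concentration thus comes out of the same induction.

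## 5. Conclusion

We proved the PUbN estimation error bound, with smaller constants, from one identity and one induction. The only outside facts used are Markov's inequality, the Cauchy–Schwarz inequality and Hoeffding's lemma for a single bounded variable, whose short proof is included.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 1

Write $\bar R(g)$ as one integral over $x$ using (2). The coefficient of $\ell(g(x))$ is $\pi p_{\rm P}(x)=p(x,y=+1)$. By (1), the coefficient of $\ell(-g(x))$ is
$$(1-w\hat\sigma)p_{\rm U}+\pi(w-1)p_{\rm P}+\rho wp_{\rm bN}=(p_{\rm U}-\pi p_{\rm P})+w(\sigma-\hat\sigma)p_{\rm U}.\tag{4}$$
Since $p_{\rm U}(x)-\pi p_{\rm P}(x)=p(x,y=-1)$, the theorem follows. ∎

*Remark.* Identity (4) holds for any $w$, so it also yields the decomposition in Theorem 1 of Hsieh et al. (2019). For their function $h$, take $\hat\sigma=\sigma$, with $w=1/\sigma$ on $\{h>\eta\}$ and $w=1$ elsewhere. Then subtract $\rho p_{\rm bN}$ from both sides and integrate against $\ell(-g)$.

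### A.2. Proof of Theorem 2

We first treat a single distribution $q$. Let $C>0$ and $L\ge0$, and let $(f_g)_{g\in\mathcal G}$ be functions such that, for all $g,h\in\mathcal G$ and all $x$,
$$|f_g(x)|\le C,\qquad |f_h(x)-f_g(x)|\le L\,|h(x)-g(x)|.\tag{5}$$
Put $D_g(x)=\mathbb E_q[f_g]-f_g(x)$. All suprema are over $\mathcal G$.

**Lemma 1.** *Let $x\sim q$ and let $\xi$ be an independent uniform sign. For every bounded $B:\mathcal G\to\mathbb R$,*
$$\mathbb E\sup_g\{B(g)+D_g(x)\}\le\mathbb E\sup_g\{B(g)+2L\xi g(x)\}.$$

*Proof.* We have
$$
\begin{aligned}
\mathbb E\sup_g\{B(g)+D_g(x)\}
&\le\sup_h\big\{\tfrac12B(h)+\mathbb E_q[f_h]\big\}+\mathbb E\sup_g\big\{\tfrac12B(g)-f_g(x)\big\}\\
&\le\mathbb E\sup_{g,h}\big\{\tfrac12B(h)+\tfrac12B(g)+f_h(x)-f_g(x)\big\}\\
&\le\mathbb E\sup_{g,h}\big\{\tfrac12B(h)+\tfrac12B(g)+Lh(x)-Lg(x)\big\}\\
&=\mathbb E\sup_g\{B(g)+2L\xi g(x)\}.
\end{aligned}
$$
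The first line splits the supremum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses (5), where the absolute value can be dropped because $g$ and $h$ may be interchanged. For the last line, the suprema over $h$ and $g$ separate and give the contributions of $\xi=+1$ and $\xi=-1$. ∎

**Lemma 2.** *Let $x_1,\dots,x_n$ be independent draws from $q$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_g\frac1n\sum_{i=1}^nD_g(x_i)\le2L\,\mathfrak R_{n,q}(\mathcal G)+C\sqrt{\frac{2\ln(1/\delta)}n}.$$

*Proof.* Recall Hoeffding's lemma: if $Y$ takes values in an interval of length $2C$, then
$$\mathbb E e^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2C^2/2}.\tag{6}$$
Indeed, $\psi(\lambda)=\ln\mathbb Ee^{\lambda Y}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$, and this is at most $C^2$ because $Y$ stays within $C$ of the midpoint.

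For $0\le k\le n$, define
$$V_k=\mathbb E\left[\,\sup_g\Big\{\sum_{i\le k}D_g(x_i)+2L\sum_{i>k}\xi_ig(x_i)\Big\}\;\middle|\;x_1,\dots,x_k\right],$$
where the $\xi_i$ are independent uniform signs, independent of the sample. Then $V_0=2Ln\,\mathfrak R_{n,q}(\mathcal G)$, and $V_n/n$ is the quantity to be bounded.

Fix $k\ge1$ and $x_1,\dots,x_{k-1}$. Condition on $(x_i,\xi_i)_{i>k}$ and apply Lemma 1 to $x_k$, with $B(g)$ the sum of the terms of index $i\ne k$. Averaging over $(x_i,\xi_i)_{i>k}$ gives $\mathbb E_{x_k}V_k\le V_{k-1}$. Moreover, changing $x_k$ changes every $D_g(x_k)$, and hence $V_k$, by at most $2C$. So for $\lambda>0$, (6) yields
$$\mathbb E_{x_k}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2C^2/2}.$$
By induction, $\mathbb Ee^{\lambda(V_n-V_0)}\le e^{n\lambda^2C^2/2}$. For $t>0$, Markov's inequality with $\lambda=t/C^2$ gives
$$\Pr(V_n-V_0>nt)\le e^{-nt^2/(2C^2)}.$$
Take $t=C\sqrt{2\ln(1/\delta)/n}$. ∎

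We now return to the three samples. In (2), each $F^j_g$ combines $\ell(g)$ and $\ell(-g)$ with nonnegative coefficients that do not depend on $g$ and sum to at most $a_j$. Thus $0\le F^j_g\le a_jC_\ell$, and the functions
$$f_g=F^j_g-F^j_{g^*}$$
satisfy (5) with $C=a_jC_\ell$ and $L=a_jL_\ell$.

Apply Lemma 2 to each sample with $\delta/3$, and add the three bounds at $g=\hat g$. Since $\hat R(\hat g)\le\hat R(g^*)$, with probability at least $1-\delta$,
$$
\begin{aligned}
\bar R(\hat g)-\bar R(g^*)
&\le\sum_j(\mathbb E_j-\hat{\mathbb E}_j)\big[F^j_{\hat g}-F^j_{g^*}\big]\\
&\le\sum_ja_j\left(2L_\ell\,\mathfrak R_{n_j,p_j}(\mathcal G)+C_\ell\sqrt{\frac{2\ln(3/\delta)}{n_j}}\right).
\end{aligned}
$$
Next, $|\ell(-\hat g)-\ell(-g^*)|\le C_\ell$, so Theorem 1 and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\big(R(\hat g)-R(g^*)\big)-\big(\bar R(\hat g)-\bar R(g^*)\big)
&=\mathbb E_{\rm U}\big[w(\hat\sigma-\sigma)\big(\ell(-\hat g)-\ell(-g^*)\big)\big]\\
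&\le C_\ell\sqrt{\mathbb E_{\rm U}[w^2]\,\epsilon}.
\end{aligned}
$$
Finally, $w=1$ on a set of probability $\zeta$ and $w\le1/\eta$ elsewhere, so $\mathbb E_{\rm U}[w^2]\le\zeta+(1-\zeta)/\eta^2$. Adding the last two displays proves (3). ∎
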